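# A scaling proof of the small-variance formulas for the derivatives of probability functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the probability $P(x)=\mathbb P(G(x)\Lambda\le C(x))$, where $\Lambda$ is a centered normal vector with covariance $\sigma^2K_0$ and $G(x)\Lambda$ has an invertible covariance matrix. Garnier, Omrane and Rouchdy obtained approximations of the gradient and Hessian of $P$ for small $\sigma$ that contain no derivative of $G$. We give a short proof of both, with errors $O(1)$ and $O(\sigma^{-1})$ uniformly on compact sets, for data of class $\mathscr C^1$ and $\mathscr C^2$ respectively. After a rescaling, $P$ is a fixed function with bounded derivatives, evaluated at $(C(x)/\sigma,x)$. The two formulas are then the leading terms of the chain rule.

*Keywords:* Chance constraints; Normal distribution; Small-variance asymptotics; Monte Carlo methods

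## 1. Introduction

In chance constrained programming, a decision $x$ is accepted when a system of random inequalities $g(x,\Lambda)\le c$ holds with high probability. Optimization routines need the derivatives of this probability, and these are costly when each evaluation of $g$ requires a large computer code. For normal inputs with small variances, Garnier et al. (2008) linearize $g$ in $\Lambda$. They find that the dominant parts of the gradient and Hessian of the resulting probability depend only on $g$ and its first derivatives at $(x,0)$.

Their derivation starts from an exact gradient formula, justified by a theorem of Kibzun and Uryasev (1998) on integrals over moving domains. The terms due to the covariance are computed and estimated. A second differentiation of the volume and boundary integrals gives the Hessian, whose terms are sorted by orders of magnitude, without error bounds.

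Exact derivative formulas have been studied extensively. The derivatives of a normal distribution function reduce to distribution functions of lower dimension, both for the thresholds (Prékopa, 1995) and for the correlations (Plackett, 1954); see also Henrion and Möller (2012) and Dolgikh and Potanin (2026). Closest to our setting, van Ackooij et al. (2011) combine such reductions with the chain rule for constraints with a Gaussian coefficient matrix. Nonlinear constraints are treated through the spherical-radial decomposition by van Ackooij and Henrion (2014) and van Ackooij and Malick (2017). To obtain the small-variance result from exact formulas, one must still compute the unwanted terms and estimate them. We know of no derivation of that result other than the original one.

The contribution of this paper is a proof in which the unwanted terms need not be computed. We remove $\sigma$ from the distribution before differentiating, so that it appears only in the threshold $C(x)/\sigma$. One domination bound then gives the differentiability and both error estimates. These estimates use no theorem on moving domains, no formula for covariance derivatives, and no differentiation of a boundary integral.

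The tools are classical. Passing to a fixed domain is the simplest case of the push-out method of Rubinstein (1992) and the transformation method of Marti (1996). It is standard for normal orthant probabilities (Hajivassiliou et al., 1996). The formulas, the estimators and the lower bound in Section 3.3 are due to Garnier et al. (2008).

Section 2 states the result, and Sections 3 and 4 prove it. Section 5 describes the estimators, and Section 6 shows that the error orders are optimal. Appendix A, which the proof does not use, examines the linearization of $g$.

## 2. The probabilistic constraint

Let $x$ range over an open set $\Omega\subset\mathbb R^{N_x}$. Let $\Lambda\in\mathbb R^{N_\Lambda}$ be centered normal with covariance $\sigma^2K_0$, where $K_0$ is fixed and $0<\sigma\le1$. Inequalities between vectors are understood componentwise, and $\partial_k=\partial/\partial x_k$. Linearizing $n$ constraints $g(x,\Lambda)\le c$ at $\Lambda=0$ leads to

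$$P(x)=\mathbb P\big(G(x)\Lambda\le C(x)\big),\qquad G(x)=\frac{\partial g}{\partial\Lambda}(x,0),\quad C(x)=c-g(x,0).\tag{1}$$

The vector $Z=G(x)\Lambda$ has covariance

$$\Gamma(x)=\sigma^2\Gamma_0(x),\qquad \Gamma_0(x)=G(x)K_0G(x)^t.$$

As in Garnier et al. (2008), we assume that $\Gamma_0(x)$ is invertible. We write $p_S$ for the centered normal density with covariance $S$, and we often omit the argument $x$.

The coefficients of the asymptotic formulas are integrals over the faces

$$E_i=\{z\le C:\ z_i=C_i\},\qquad E_{ij}=E_i\cap E_j\quad(i\ne j).$$

Each face carries the Lebesgue measure of its free coordinates, or a unit mass if it is a point. Set

$$B_i=\int_{E_i}p_\Gamma,\qquad D_{ij}=\int_{E_{ij}}p_\Gamma\quad(i\neq j),\qquad D_{ii}=-\int_{E_i}(\Gamma^{-1}z)_i\,p_\Gamma .\tag{2}$$

These are the quantities (16), (29) and (32) of Garnier et al. (2008). Their matrix $A$, given there by (15) and (19), is

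$$A_{ij}=\tfrac12\,\mathbb E\Big[\big(Y_iY_j-(\Gamma^{-1})_{ij}\big)\mathbf 1_{Z\le C}\Big],\qquad Y=\Gamma^{-1}Z.\tag{3}$$

The following statement collects their results. Each $O(\cdot)$ is uniform for $0<\sigma\le1$ and for $x$ in a compact subset of $\Omega$.

**Theorem.** *Assume that $C$ and $\Gamma_0$ are of class $\mathscr C^1$ and that $\Gamma_0$ is invertible on $\Omega$.*

*(i) The probability (1) is of class $\mathscr C^1$, and*

$$\partial_kP=\sum_{i=1}^nB_i\,\partial_kC_i+R_k,\qquad B_i=O(\sigma^{-1}),\quad R_k=O(1).\tag{4}$$

*(ii) If $C$ and $\Gamma_0$ are of class $\mathscr C^2$, then so is $P$, and*

$$\partial_k\partial_mP=\sum_{i,j=1}^nD_{ij}\,\partial_kC_i\,\partial_mC_j+O(\sigma^{-1}),\qquad D_{ij}=O(\sigma^{-2}).\tag{5}$$

*(iii) The remainder in (4) is $R_k=\sum_{i,j}A_{ij}\,\partial_k\Gamma_{ij}$, and*

$$|R_k|\le\frac12\sum_{i,j=1}^n\sqrt{(\Gamma_0^{-1})_{ii}(\Gamma_0^{-1})_{jj}}\;\big|\partial_k(\Gamma_0)_{ij}\big|.\tag{6}$$

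*(iv) If $C(x)\ge0$ and $C_i(x)=0$, then $B_i(x)\ge b_i(x)/\sigma$, where $b_i(x)>0$ does not depend on $\sigma$.*

The smoothness assumptions follow from those of the original paper, which takes $g\in\mathscr C^2$ for the gradient and $g\in\mathscr C^3$ for the Hessian. By the inequality of arithmetic and geometric means, (6) implies the explicit bound in its appendix.

## 3. The gradient of the probability

### 3.1. A representation in which only the threshold depends on $\sigma$

For $t\in\mathbb R^n$ and $S$ symmetric positive definite, let $F(t,S)=\int_{z\le t}p_S(z)\,dz$.

**Lemma.** *The function $F$ is smooth. Each of its partial derivatives is bounded for $t\in\mathbb R^n$ and $S$ in a compact set of positive definite matrices. Moreover,*

$$\partial^\beta_{t,S}F(t,S)=\int_{z\le t}\partial^\beta_{z,S}\,p_S(z)\,dz.\tag{7}$$

*Proof.* Any derivative of $p_S(z)$ in $(z,S)$ is $p_S(z)$ times a polynomial in $z$ whose coefficients are smooth in $S$. For $S$ in a compact set, it is therefore bounded by $Le^{-\kappa|z|^2}$ for some $L,\kappa>0$. Write

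$$F(t,S)=\int_{u\le0}p_S(u+t)\,du.$$

Since $|u+t|^2\ge\frac12|u|^2-|t|^2$, each derivative of the integrand has an integrable majorant, locally uniformly in $(t,S)$. We may thus differentiate under the integral sign, which gives smoothness and (7). The right side of (7) is bounded in absolute value by $L\int_{\mathbb R^n}e^{-\kappa|z|^2}dz$ for every $t$. $\square$

Put $f(t,x)=F(t,\Gamma_0(x))$. Since $Z/\sigma$ has covariance $\Gamma_0(x)$,

$$F(t,\Gamma(x))=f(t/\sigma,x),\qquad\text{and in particular}\qquad P(x)=f\big(C(x)/\sigma,\,x\big).\tag{8}$$

The function $f$ does not depend on $\sigma$. If $\Gamma_0\in\mathscr C^r$, the lemma shows that $f\in\mathscr C^r$, and that its derivatives up to order $r$ are bounded for $t\in\mathbb R^n$ and $x$ in a compact set.

### 3.2. The simplified expression of the gradient

Subscripts on $f$ and $F$ denote partial derivatives. Those of $f$ are evaluated at $(C(x)/\sigma,x)$. The chain rule in (8) gives

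$$\partial_kP=\frac1\sigma\sum_if_{t_i}\,\partial_kC_i+f_{x_k},\tag{9}$$

where $f_{t_i}$ and $R_k:=f_{x_k}$ are $O(1)$. By (8), (7) and an integration in $z_i$,

$$\sigma^{-1}f_{t_i}=F_{t_i}(C,\Gamma)=\int_{z\le C}\frac{\partial p_\Gamma}{\partial z_i}\,dz=B_i .$$

This proves (i).

### 3.3. Explicit bounds for the two terms

By (8), $R_k$ is the derivative of $F(t,\Gamma(x))$ in $x_k$ with $t$ held fixed, evaluated at $t=C(x)$. With $y=\Gamma^{-1}z$ we have

$$\partial_k\,p_{\Gamma(x)}(z)=\tfrac12\,p_\Gamma(z)\sum_{i,j}\big(y_iy_j-(\Gamma^{-1})_{ij}\big)\,\partial_k\Gamma_{ij},$$

so (7) gives $R_k=\sum_{i,j}A_{ij}\partial_k\Gamma_{ij}$. Since $\mathbb E[Y_iY_j]=(\Gamma^{-1})_{ij}$, the Cauchy–Schwarz inequality yields

$$2|A_{ij}|=\big|\mathbb E[Y_iY_j(\mathbf 1_{Z\le C}-P)]\big|\le\sqrt{(\Gamma^{-1})_{ii}(\Gamma^{-1})_{jj}}.$$

The powers of $\sigma$ cancel on multiplying by $|\partial_k\Gamma_{ij}|$. This proves (iii).

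Under the assumptions of (iv), the face $E_i$ contains $\{z\le0:z_i=0\}$. The substitution $z=\sigma u$ gives

$$B_i\ge\frac1\sigma\int_{\{u\le0,\ u_i=0\}}p_{\Gamma_0(x)} ,$$

which proves (iv).

*Remark.* At every boundary point in $\Omega$ of the deterministic admissible set $\{C\ge0\}$, part (iv) applies to each active constraint. The inactive ones satisfy $B_j\le(2\pi\Gamma_{jj})^{-1/2}e^{-C_j^2/(2\Gamma_{jj})}\to0$ as $\sigma\to0$. Suppose that some vector $v$ has $v\cdot\nabla C_i>0$ for every active $i$. Then $\sum_iB_i\nabla C_i$ has exact order $\sigma^{-1}$, and the relative error in the gradient is $O(\sigma)$. Some such condition is needed for a relative error, as $C(x)=x^3$ at $x=0$ shows.

## 4. The Hessian of the probability

Assume that $C$ and $\Gamma_0$ are of class $\mathscr C^2$. Differentiating (9) gives

$$\partial_k\partial_mP=\frac1{\sigma^2}\sum_{i,j}f_{t_it_j}\,\partial_kC_i\,\partial_mC_j+\frac1\sigma\sum_i\big(f_{t_i}\,\partial_k\partial_mC_i+f_{t_ix_m}\,\partial_kC_i+f_{t_ix_k}\,\partial_mC_i\big)+f_{x_kx_m}.\tag{10}$$

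All the derivatives of $f$ and $C$ here are $O(1)$, so the terms after the first sum are $O(\sigma^{-1})$. By (8), (7) and an integration in $z_i$,

$$\sigma^{-2}f_{t_it_j}=F_{t_it_j}(C,\Gamma)=\int_{E_i}\frac{\partial p_\Gamma}{\partial z_j}=D_{ij}.$$

For $j\ne i$, the last equality is an integration in $z_j$. For $j=i$, it follows from $\partial p_\Gamma/\partial z_i=-(\Gamma^{-1}z)_i\,p_\Gamma$. This proves (ii) and completes the proof of the theorem. $\square$

## 5. Monte Carlo estimation and computational cost

For a set $I$ of one or two indices, let

$$Z^I=Z+\Gamma_{\cdot I}(\Gamma_{II})^{-1}(C_I-Z_I),\qquad \pi_I=p_{\Gamma_{II}}(C_I).$$

The normal vector $Z-\Gamma_{\cdot I}(\Gamma_{II})^{-1}Z_I$ is uncorrelated with $Z_I$, hence independent of it. Thus $Z^I$ has the conditional distribution of $Z$ given $Z_I=C_I$. Factoring $p_\Gamma$ in (2) into a marginal and a conditional density gives, for $i\neq j$,

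$$B_i=\pi_{\{i\}}\,\mathbb P(Z^{\{i\}}\le C),\qquad D_{ij}=\pi_{\{i,j\}}\,\mathbb P(Z^{\{i,j\}}\le C),$$

$$D_{ii}=-\pi_{\{i\}}\,\mathbb E\big[(\Gamma^{-1}Z^{\{i\}})_i\,\mathbf 1_{Z^{\{i\}}\le C}\big].$$

Averages over independent copies of $Z$ therefore give unbiased and consistent estimators of the leading terms of (4) and (5). These are the estimators of Garnier et al. (2008), with the sum in their equation (34) taken over all ordered pairs, as in their equation (28).

The only inputs from the model are $g(x,0)$ and its $N_x+N_\Lambda$ first partial derivatives. Approximating these by centered differences takes $1+2N_x+2N_\Lambda$ calls of $g$, whatever the sample size. The sampling and finite-difference errors are additional to the errors in (4) and (5).

## 6. Application to a one-dimensional model

Take $n=N_x=N_\Lambda=1$, $K_0=1$, $G(x)=e^x$ and $C(x)=x$. Then $P(x)=\Phi(\tau)$ with $\tau=xe^{-x}/\sigma$, where $\Phi$ is the standard normal distribution function.

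The remainder in (4) is $-\tau\Phi'(\tau)$. At $x=\sigma$ it tends to $-\Phi'(1)\neq0$ as $\sigma\to0$. At $x=0$ we have $D_{11}=0$, whereas $P''(0)=-2\Phi'(0)/\sigma$. Hence neither of the uniform error orders can be improved.

## 7. Conclusion

For the linearized model with invertible covariance, both asymptotic formulas follow from the identity $P(x)=f(C(x)/\sigma,x)$. Each derivative of $f$ in its first argument brings a factor $\sigma^{-1}$, and a derivative in its second argument brings none. The leading terms are thus obtained by freezing the covariance, which explains why they need no mixed derivative of $g$.

## Appendix A. Complements on the linearization

The theorem concerns the probability (1), as does the derivation of Garnier et al. (2008). They also apply the formulas numerically to $P_g(x)=\mathbb P(g(x,\Lambda)\le c)$. Smoothness of $g$ does not make $P_g$ differentiable (van Ackooij and Henrion, 2014), even for small $\sigma$.

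For example, take $c=0$, $K_0=1$ and $g(x,\lambda)=(1-\theta(\lambda))\lambda+\theta(\lambda)x$. Here $\theta:\mathbb R\to[0,1]$ is smooth, vanishes for $\lambda\le1$ and equals $1$ for $\lambda\ge2$. Then $\Gamma_0=1$ and $P_g(x)=\frac12$ for $x>0$, but $P_g(0)\ge\frac12+\mathbb P(\Lambda\ge2)$.

The formulas do hold after an exponentially small part of $P_g$ is removed. To show this, we combine the argument above with the localization usual in Laplace's method (see Breitung, 1994).

**Proposition.** *Let $r\in\{1,2\}$, let $g$ be of class $\mathscr C^{r+1}$, and let $\Gamma_0(x_0)$ be invertible. There are $\kappa>0$, a neighborhood of $x_0$ and $\mathscr C^r$ functions $\widetilde P_\sigma$ such that, uniformly on this neighborhood and for $0<\sigma\le1$,*

$$0\le P_g-\widetilde P_\sigma=O(e^{-\kappa/\sigma^2}),\qquad \partial_x^\beta(\widetilde P_\sigma-P)=O(\sigma^{1-|\beta|})\quad(0\le|\beta|\le r).$$

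*Proof.* Replacing $g(x,\lambda)$ by $g(x,K_0^{1/2}\lambda)$, we may assume that $\Lambda=\sigma\xi$ with $\xi$ standard normal. Let $\varphi$ be the density of $\xi$. Since $G(x_0)$ has rank $n$, there is an $(N_\Lambda-n)\times N_\Lambda$ matrix $H$ such that

$$T_x(\lambda)=\big(g(x,\lambda)-g(x,0),\,H\lambda\big)$$

has an invertible derivative in $\lambda$ at $(x_0,0)$. The inverse function theorem gives a local inverse $\psi(x,\cdot)$ of $T_x$ with $\psi(x,0)=0$. The map $\psi$ is of class $\mathscr C^{r+1}$ near $U\times V$, for small closed balls $U$ and $V$ centered at $x_0$ and $0$. Put $J(x)=\partial_y\psi(x,0)$, and shrink $V$ so that

$$|\psi(x,y)-J(x)y|\le\tfrac12|J(x)y|\quad\text{on }U\times V.\tag{11}$$

Choose a smooth cutoff $0\le\chi\le1$, supported in the interior of $V$ and equal to $1$ near $0$. Define

$$a(x,y)=\chi(y)\,|\det\partial_y\psi(x,y)|,\qquad w_\sigma=\psi(x,\sigma y)/\sigma,\qquad w_0=J(x)y,$$

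and, for $0\le\sigma\le1$,

$$q_\sigma(x,y)=a(x,\sigma y)\,\varphi(w_\sigma),\qquad f^\sigma(t,x)=\int_{(y_1,\dots,y_n)\le t}q_\sigma(x,y)\,dy,$$

with $q_\sigma=0$ when $\sigma y\notin V$. The function $q_0$ is the density of $(G(x)\xi,H\xi)$, so $f^0=f$.

Set $\widetilde P_\sigma(x)=f^\sigma(C(x)/\sigma,x)$. The substitution $\lambda=\psi(x,\sigma y)$ gives

$$\widetilde P_\sigma(x)=\mathbb E\big[\chi(T_x(\Lambda))\,\mathbf 1_{\Lambda\in\psi(x,V)}\,\mathbf 1_{g(x,\Lambda)\le c}\big].$$

By compactness of $U$, there is $\delta>0$ such that the first two factors equal $1$ whenever $x\in U$ and $|\Lambda|\le\delta$. Hence $0\le P_g-\widetilde P_\sigma\le\mathbb P(|\xi|>\delta/\sigma)$, which gives the first estimate.

For $x\in U$ and $\sigma y\in V$, Taylor's formula and $\psi(x,0)=0$ give the following bounds for derivatives of orders $0$ to $r$:

- the derivatives in $(x,y)$ of $a(x,\sigma y)$ and $w_\sigma$ are $O(1+|y|)$;
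- the derivatives in $y$ of $a(x,\sigma y)-a(x,0)$ and $w_\sigma-w_0$ are $O(\sigma(1+|y|^2))$.

By (11), every point of the segment $[w_0,w_\sigma]$ has norm at least a fixed positive multiple of $|y|$. The chain rule and the mean value theorem therefore give constants $L,\kappa'>0$ such that

$$|\partial^\beta_{x,y}q_\sigma|\le Le^{-\kappa'|y|^2},\qquad|\partial_y^\beta(q_\sigma-q_0)|\le L\sigma e^{-\kappa'|y|^2}\qquad(|\beta|\le r).$$

After adjusting the constants, these bounds also hold for $\sigma y\notin V$. Indeed, $q_\sigma$ vanishes there, and $\sigma|y|$ exceeds the radius of $V$.

The translation used in the lemma now shows that $f^\sigma$ is of class $\mathscr C^r$ for $x$ in the interior of $U$. It also shows that the derivatives of $f^\sigma$ up to order $r$ are bounded uniformly in $(t,x,\sigma)$, and that $\partial_t^\beta(f^\sigma-f)=O(\sigma)$ for $|\beta|\le r$. This gives the second estimate for $\beta=0$.

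Finally, (9), and (10) when $r=2$, hold for $\widetilde P_\sigma$ with $f^\sigma$ in place of $f$. The leading terms for $\widetilde P_\sigma$ and $P$ differ by $O(\sigma^{1-|\beta|})$, and every other term is itself $O(\sigma^{1-|\beta|})$. $\square$
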